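\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bv{a}}
\newcommand{\bP}{\bv{P}}
\newcommand{\hP}{\widehat{\bv{P}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\sn}{\sigma_{\mathrm n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sharp Noise-Root Margin of Root-MUSIC and the Subspace Leakage Needed for a Root-Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Root-MUSIC estimates the directions of $K$ sources from the $K$ roots of a polynomial that lie nearest the unit circle. Leakage between the signal and noise subspaces can make it pick a wrong root, an event known as root-swap. In this paper, we study how much leakage this takes. For a uniform linear array with $M\ge K+2$ elements, we prove that every noise root of the true polynomial has magnitude at most $\tan(\pi/4-\pi/(2M))$, wherever the sources are. The bound is attained for every $M$ with $K=M-2$. We then derive an explicit leakage level below which a root-swap is impossible, with no condition on the source separation. An example shows that this level has the correct exponential rate. As $K\to\infty$ and $M/K\to\infty$, the least leakage causing a root-swap, over all source positions and subspace estimates, is $\big((e\pi/4+o(1))/K\big)^{2K}$. Finally, we consider a fixed number $N\ge K$ of snapshots of noncoherent Gaussian sources in generic positions. The probability that the root-MUSIC error exceeds a small fixed tolerance has exact order $\mathrm{SNR}^{-(N-K+1)}$ at high SNR, and no rule for choosing among the same roots improves this order.
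\end{abstract}

\section{Introduction}
Subspace methods for direction-of-arrival (DOA) estimation, such as MUSIC \cite{Schmidt} and root-MUSIC \cite{Barabell}, look for steering vectors that are nearly orthogonal to an estimated noise subspace. Their accuracy collapses when the signal-to-noise ratio (SNR) or the sample size becomes too small \cite{Thomas}. Root-MUSIC has a failure mechanism of its own. With $M$ elements and $K$ sources, its polynomial has $M-1$ roots up to reflection in the unit circle. Of these, $M-K-1$ are noise roots, and the algorithm may select one of them.

The classical analyses \cite{Rao,Krim} describe small perturbations of the signal roots and take their correct selection for granted. Shaghaghi and Vorobyov \cite{SV} named the wrong selection \emph{root-swap}, and they introduced \emph{subspace leakage} as a measure of the subspace error. They proposed a two-step method that reduces the leakage, and a likelihood-based search over the roots that repairs swaps. They also approximated the root-swap probability in terms of the distances of the true noise roots from the unit circle. Their analysis does not bound these distances or say how far the leakage must be reduced to rule out a swap.

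The closest result known to us is due to Huber and Li \cite[Theorem~3.1]{HL}. They assume that $M$ exceeds an absolute constant, which is at least $100$, and that the sources are separated by $2\pi\beta/M$ for a sufficiently large absolute constant $\beta\ge4$. For small subspace errors, they use Rouch\'e's theorem to show that an annulus of width proportional to $1/M$ contains only signal roots, and they bound the errors of these roots. Closely spaced sources, including those simulated in \cite{SV}, are outside that theory. Results for such sources are available for the MUSIC spectrum \cite{LL}, but they concern values on the unit circle and do not locate the noise roots.

In this paper, we remove the separation condition and find sharp constants. We first determine the widest annulus that is free of true noise roots for all source configurations of an $M$-element array. Its width is asymptotic to $\pi/M$. The proof combines the reflection of zeros, familiar from de Branges spaces \cite{dB}, with an inequality of Fej\'er \cite{Fejer}.

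A quantitative form of the same argument gives a lower bound on the leakage needed for a root-swap. The bound holds for any estimate of the subspace, including the two-step estimate of \cite{SV}. A local version extends the conclusions of \cite[Theorem~3.1]{HL} to every $\beta>1$, with constants depending on $\beta$. We then construct an example that matches the general bound up to a factor $e^{o(K)}$ when $K\to\infty$ and $M/K\to\infty$. Lastly, we show that for generic noncoherent Gaussian sources and a fixed sample size, a search over the roots can reduce the high-SNR probability of exceeding a small error tolerance by at most a constant factor.

Section~\ref{sec:model} gives the model. The noise roots are located in Section~\ref{sec:roots}, and the results on leakage and root-swap are stated in Section~\ref{sec:leak}. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} contains the conclusion. The four theorems are proved in Appendices~\ref{app:roots} to~\ref{app:prob}.

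\section{System Model and Background}\label{sec:model}
Consider $K\ge1$ narrowband sources and a uniform linear array of $M\ge K+2$ elements at half-wavelength spacing. The direction $\theta_k$ is represented by $\omega_k=\pi\sin\theta_k$ and $z_k=e^{j\omega_k}$. The points $z_1,\dots,z_K$ are distinct, and angles are compared modulo $2\pi$. Define
\[
\ba(z)\triangleq[1,z^{-1},\dots,z^{-(M-1)}]^T,\qquad \bv{A}\triangleq[\ba(z_1),\dots,\ba(z_K)].
\]
The matrix of $N$ snapshots is
\begin{equation}\label{eq:model}
\bv{X}=\bv{A}\bv{Y}+\sn\bv{W}.
\end{equation}
The columns of $\bv{Y}$ are independent, zero-mean, circular Gaussian vectors with covariance $\bv{S}$. The matrix $\bv{W}$ is independent of $\bv{Y}$ and has independent standard complex Gaussian entries. These distributions are used only in Theorem~\ref{thm:prob}.

Let $\bP$ be the orthogonal projection onto the range of $\bv{A}$. Its estimate $\hP$ may be any orthogonal projection of rank $K$. Write $\bP^\perp=\bv{I}-\bP$ and $\hP^\perp=\bv{I}-\hP$. The true and estimated root-MUSIC polynomials are
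\[
D(z)\triangleq\ba^T(z^{-1})\bP^\perp\ba(z),\qquad
\hD(z)\triangleq\ba^T(z^{-1})\hP^\perp\ba(z).
\]
The zeros of $\hD$ are symmetric under the reflection $z\mapsto z^\#\triangleq1/\bar z$. Those on the unit circle have even multiplicity, since $\hD\ge0$ there. By the \emph{roots} of $\hD$ we mean the zeros of $z^{M-1}\hD(z)$ inside the circle, together with those on the circle at half their multiplicity. There are $M-1$ roots, and they depend continuously on $\hP$. Root-MUSIC returns the angles of the $K$ roots of largest magnitude. The roots of $D$ are the signal roots $z_1,\dots,z_K$ and the \emph{true noise roots} $z_{K+1},\dots,z_{M-1}$.

The subspace leakage of \cite{SV} and the spectral-norm error are
\[
\rho\triangleq1-\frac1K\Tr\{\hP\bP\},\qquad \eps\triangleq\|\hP-\bP\|.
\]
The quantity $K\rho$ is the sum of the squared sines of the principal angles between the two ranges, and $\eps$ is the largest sine. Hence
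\begin{equation}\label{eq:epsrho}
\eps^2\le K\rho .
\end{equation}
We call $\hP$ a \emph{simple rotation} of $\bP$ if the two ranges share a subspace of dimension $K-1$. In that case \eqref{eq:epsrho} is an equality.

\section{Location of the Noise Roots}\label{sec:roots}
The approximation of the root-swap probability in \cite{SV} depends on the margins $1-|z_m|$ of the true noise roots. The following result, proved in Appendix~\ref{app:roots}, gives their least possible value for each array size.

\begin{theorem}\label{thm:roots}
For all $M\ge K+2$ and all source positions, every true noise root satisfies
\begin{equation}\label{eq:rM}
|z_m|\le r_M\triangleq\tan\Big(\frac\pi4-\frac{\pi}{2M}\Big)<e^{-\pi/M}.
\end{equation}
The value $r_M$ is attained when $K=M-2$ and the sources are the solutions of $z^M=-1$ other than $e^{\pm j\pi/M}$.
\end{theorem}

Thus the margin does not vanish when sources merge or when their number grows. The extremal configuration is a regular grid with two adjacent sites left empty, and the noise root lies under the middle of the gap. Appendix~\ref{app:example} shows that the constant $\pi$ is also approached with $K$ much smaller than $M$.

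\section{Subspace Leakage and Root-Swap}\label{sec:leak}
\subsection{Definition}
We measure distances to the circle and to the sources by
\[
\tau(z)\triangleq\frac{\big|1-|z|\big|}{\sqrt{|z|}},\qquad
\delta_k(z)\triangleq\frac{|z-z_k|}{\sqrt{|z|}},\qquad
\delta(z)\triangleq\min_{1\le k\le K}\delta_k(z).
\]
These are invariant under reflection, are infinite at the origin, and satisfy
\begin{equation}\label{eq:dist}
\delta_k(z)^2=\tau(z)^2+\big|z/|z|-z_k\big|^2,\qquad \big|\ln|z|\big|\le\tau(z)\le\delta(z).
\end{equation}

The \emph{estimated signal roots} are the $K$ roots of $\hD$ with the smallest values of $\delta$, with ties broken arbitrarily. The others are the \emph{estimated noise roots}. As in \cite{SV}, a \emph{root-swap} occurs if an estimated noise root has a larger magnitude than an estimated signal root. One could instead label the roots by following them while $\bP$ is rotated into $\hP$ along a shortest path. The two labelings agree under the hypothesis of Theorem~\ref{thm:lower} and in the example of Theorem~\ref{thm:sharp}.

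\subsection{Lower bound on the leakage}
Let $g(z)\triangleq\|\bP^\perp\ba(z)\|/\|\ba(z)\|$. For $0<x<\pi$, define
\begin{equation}\label{eq:epsx}
\eps_x\triangleq\frac{\pi^2-x^2}{2(\pi^2+x^2)}\,
\min\{g(z):M\tau(z)\le x\le M\delta(z)\}.
\end{equation}
For any $x>0$, let $U_x\triangleq\{z:M\delta(z)<x\}$. We also need the constant
\begin{equation}\label{eq:B}
B_{M,K}\triangleq\left[\frac{\binom{2K}{K}(2K+1)!}{\prod_{i=1}^K(1-i^2/M^2)}\right]^{1/(2K)}.
\end{equation}
The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $0<x<\pi$ and $\eps<\eps_x$. Then each connected component of $U_x$ contains as many roots of $\hD$ as it contains sources, and all other roots satisfy $M\tau>x$. In particular, there is no root-swap. The threshold $\eps_x$ obeys the following bounds.

(a) For all source positions,
\begin{equation}\label{eq:general}
\eps_x\ge\frac{\pi^2-x^2}{2(\pi^2+x^2)}\sqrt{\frac{x}{\sinh x}}
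\left(\frac{x}{B_{M,K}+\sqrt3\,x}\right)^K .
\end{equation}
Consequently, a root-swap requires $K\rho>\frac19(8K)^{-2K}$ for every $M$.

(b) Let $1<\beta\le2$, let $\ell\ge1$ be an integer, and let $M\ge4\beta\ell/(\beta-1)$. Suppose that every half-open arc of length $2\pi\beta\ell/M$ contains at most $\ell$ sources. Then $\eps_x\ge(c_\beta x/\ell)^\ell$ for $0<x\le1$, where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

Part (b) replaces the total number of sources by a local count. For $\ell=1$, its hypothesis is a separation of $2\pi\beta/M$. If $0<\eps\le c_\beta/2$, the choices $x=1$ and $x=2\eps/c_\beta$ show that the annulus $M\tau\le1$ contains exactly $K$ roots, one within $2\eps/(c_\beta M)$ of each source. These are the two conclusions of \cite[Theorem~3.1]{HL}, now for every $\beta>1$.

\subsection{Sharpness of the bound}
Let $\rho_*(M,K)$ be the infimum of $\rho$ over all source positions and all $\hP$ for which a root-swap occurs.

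\begin{theorem}\label{thm:sharp}
If $K\to\infty$ and $M/K\to\infty$, then
\begin{equation}\label{eq:sharp}
\rho_*(M,K)=\left(\frac{e\pi/4+o(1)}{K}\right)^{2K}.
\end{equation}
Moreover, fix $y\in(\pi,4)$ and $T>0$. For all sufficiently large $K$ and $M/K$, there are distinct sources and a simple rotation with $\rho\le(ey/(4K))^{2K}$ for which a root-swap occurs. In this example, every pairing of the root-MUSIC estimates with $\omega_1,\dots,\omega_K$ has an error larger than $T/M$.
\end{theorem}

The example, given in Appendix~\ref{app:example}, has two groups of sources far from each other. A fixed number of sources imitate the grid of Theorem~\ref{thm:roots} and create a noise root at a distance of about $\pi/M$ from the circle. The remaining sources form a tight cluster, whose roots are very sensitive to leakage. A small rotation moves one of the cluster roots farther from the circle than that noise root.

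\subsection{Limit of root selection at high SNR}
We now take $\hP$ to be the projection onto the $K$ principal eigenvectors of $\bv{X}\bv{X}^H/N$. An \emph{$\eta$-outlier} occurs if some $\omega_k$ has no estimate within $\eta$ of it. The following is proved in Appendix~\ref{app:prob}.

\begin{theorem}\label{thm:prob}
Fix $M$, $N\ge K$, the source positions, and a positive definite $\bv{S}$. Put $\nu=N-K+1$ and let $\sn\to0$. The constants below may depend on all fixed quantities.

(a) For every $\eta>0$, the probabilities of a root-swap and of an $\eta$-outlier of root-MUSIC are $O(\sn^{2\nu})$.

(b) For any $z_2,\dots,z_K$ and all but finitely many $z_1$, there are $\eta,c>0$ such that, with probability at least $c\sn^{2\nu}$, no root of $\hD$ has an angle within $\eta$ of $\omega_1$. Hence every rule that selects $K$ roots of $\hD$ has $\eta$-outlier probability at least $c\sn^{2\nu}$.

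(c) For the sources constructed in Theorem~\ref{thm:sharp}, the root-swap probability has exact order $\sn^{2\nu}$.

(d) If $M\ge2K+1$, root-MUSIC with spatial smoothing \cite{Shan} over $K$ subarrays has $\eta$-outlier probability $O(\sn^{2N})$ for every $\eta>0$.
\end{theorem}

Part (b) covers the likelihood-based search of \cite{SV} when it is applied to the sample covariance matrix. It even covers a rule that knows the true DOAs. By part (d), a better order is possible for $K\ge2$ and $M\ge2K+1$ if the covariance matrix is changed.

The exponent $\nu$ comes from samples in which $\bv{Y}$ is nearly rank deficient. The same mechanism gives the diversity order of zero-forcing receivers \cite{Winters}. The Gaussian approximation of the root-swap probability in \cite{SV} decays exponentially in $1/\sn^2$. Part (c) shows that it does not, in general, describe the high-SNR tail at fixed $N$.

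\section{Numerical Examples}\label{sec:num}
The values in this section are evaluations of the formulas above. For $M=3$ and one source at $z_1=-1$, we have $D(z)=3-(z-1+z^{-1})^2/3$. Its noise root is $2-\sqrt3=\tan(\pi/12)=r_3$, as Theorem~\ref{thm:roots} asserts.

The simulations of \cite{SV} use $M=10$ and $K=2$, with DOAs of $35^\circ$ and $37^\circ$. The separation $\omega_2-\omega_1$ is about $0.14\times2\pi/M$. Theorem~\ref{thm:roots} gives $|z_m|\le\tan36^\circ<0.727$. Since $B_{10,2}\approx5.246$, the choice $x=1.5$ in \eqref{eq:general} gives $\eps_x>0.0096$. Therefore no root-swap occurs when $\rho\le4.6\times10^{-5}$, which is about $-43.4$~dB. The same guarantee holds for every pair of directions, however close.

\section{Conclusion}\label{sec:conc}
The true noise roots of root-MUSIC have been shown to keep a distance of at least $1-r_M$ from the unit circle, and this distance is attained for every array size. The margin leads to a leakage level that excludes root-swap without source separation. This level is optimal up to a factor $e^{o(K)}$ when $K$ and $M/K$ tend to infinity. The corresponding constant for bounded $M/K$ has not been determined. It has also been shown that, for generic noncoherent Gaussian sources and a small tolerance, no selection among the sample roots improves the high-SNR outlier exponent. This last statement does not cover methods that modify the covariance matrix, such as the two-step method.

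\appendices
\section{Margin of the Noise Roots}\label{app:roots}
Identify $\bv{f}\in\mathbb{C}^M$ with the polynomial $f(\xi)=\sum_{i=0}^{M-1}f_i\xi^i=\ba^H(\xi^\#)\bv{f}$. Then $\|f\|^2$ is the mean of $|f|^2$ on the unit circle, and the noise subspace is
\[
\cN=\{pq:\deg q<M-K\},\qquad p(\xi)=\prod_{k=1}^K(\xi-z_k).
\]
This description extends $\bP$ continuously to repeated sources. We allow repetitions in Lemmas~\ref{lem:angle} to~\ref{lem:g}.

If $\{pq_i\}$ is an orthonormal basis of $\cN$, then
\[
D(z)=p(z)\overline{p(z^\#)}\sum_iq_i(z)\overline{q_i(z^\#)} .
\]
The sum is positive on the circle because the $q_i$ have no common zero. Hence the roots of $D$ on the circle are exactly the sources, with their multiplicities. Reversing and conjugating the coefficients preserves norms and $\cN$, and it maps $\ba(z)$ to a multiple of $\ba(z^\#)$. Thus $g(z)=g(z^\#)$. For $z\ne0$ that is not a source, define
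\[
\mu(z)\triangleq\frac{|D(z)|}{\|\bP^\perp\ba(z^\#)\|\,\|\bP^\perp\ba(z)\|}\in[0,1].
\]

\begin{lemma}\label{lem:angle}
With $t=|\ln|z||$,
\begin{equation}\label{eq:angle}
\mu(z)\ge\frac{\tan^2(\pi/(2M))-\tanh^2(t/2)}{\tan^2(\pi/(2M))+\tanh^2(t/2)} .
\end{equation}
In particular, $\mu(z)\ge(\pi^2-x^2)/(\pi^2+x^2)$ if $Mt\le x$.
\end{lemma}
\begin{proof}
We may assume $\mu=\mu(z)<1$, which implies $|z|\ne1$. After a reflection and a rotation, $z=r\in(0,1)$. Let $\bv{u}$ and $\bv{v}$ be unit vectors along $\bP^\perp\ba(1/r)$ and $\bP^\perp\ba(r)$, so that $\mu=|\bv{u}^H\bv{v}|$. An element of $\cN$ vanishes at $r$ exactly when it is orthogonal to $\bv{u}$, and at $1/r$ exactly when it is orthogonal to $\bv{v}$.

Put $\bv{f}=\bv{v}-(\bv{u}^H\bv{v})\bv{u}$. Since $\|\bv{f}\|^2=\bv{v}^H\bv{f}=1-\mu^2$, the component of $\bv{f}$ orthogonal to $\bv{v}$ has norm $\mu\|\bv{f}\|$. Also $f(r)=0$, so $f(\xi)=(\xi-r)h(\xi)$, where $p$ divides $h$ and $\deg h\le M-2$. The polynomial $\tilde f(\xi)=(1-r\xi)h(\xi)$ belongs to $\cN$, has the same norm as $f$, and is orthogonal to $\bv{v}$. Therefore
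\[
|\tilde{\bv{f}}^H\bv{f}|\le\mu\|f\|^2 .
\]
Define
\begin{equation}\label{eq:chi}
\chi\triangleq\frac{1}{2\pi\|h\|^2}\int_{-\pi}^{\pi}|h(e^{j\omega})|^2\cos\omega\,d\omega .
\end{equation}
Expansion gives $\|f\|^2=(1+r^2-2r\chi)\|h\|^2$ and $\Real\{\tilde{\bv{f}}^H\bv{f}\}=((1+r^2)\chi-2r)\|h\|^2$. Hence
\begin{equation}\label{eq:muchi}
\mu\ge\frac{1-\chi\cosh t}{\cosh t-\chi},
\end{equation}
and the right side decreases in $\chi$.

The number $\chi$ is a Rayleigh quotient of the $(M-1)\times(M-1)$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Its largest eigenvalue is $\cos(\pi/M)$, with eigenvector $(\sin(i\pi/M))_{i=1}^{M-1}$. This gives Fej\'er's inequality $\chi\le\cos(\pi/M)$. Substitution in \eqref{eq:muchi} and the half-angle formulas yield \eqref{eq:angle}. The last assertion follows from $\tanh(t/2)/\tan(\pi/(2M))\le Mt/\pi$.
\end{proof}

We now prove Theorem~\ref{thm:roots}. A noise root of magnitude $r=e^{-t}\in(0,1)$ has $\mu=0$. By Lemma~\ref{lem:angle},
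\[
\frac{1-r}{1+r}=\tanh\frac t2\ge\tan\frac{\pi}{2M}.
\]
This inequality is equivalent to $r\le r_M$, and it implies $t>\pi/M$.

For the equality case, take
\[
h(\xi)=\sum_{i=1}^{M-1}\sin\Big(\frac{i\pi}{M}\Big)\xi^{i-1}
=\frac{\sin(\pi/M)\,(\xi^M+1)}{\xi^2-2\xi\cos(\pi/M)+1}.
\]
Its zeros are the stated sources, and $\cN$ is spanned by $h$ and $\xi h$. Its coefficients are real and $\chi=\cos(\pi/M)=2r_M/(1+r_M^2)$. Therefore $(\xi-r_M)h$ and $(1-r_M\xi)h$ are orthogonal. In the two-dimensional space $\cN$, their orthogonal complements are spanned by $\bP^\perp\ba(1/r_M)$ and $\bP^\perp\ba(r_M)$. These two vectors are then orthogonal as well, so $D(r_M)=0$.

\section{Lower Bound on the Leakage}\label{app:lower}
The first lemma bounds, from both sides, the subspace error needed to put a zero at a given point.

\begin{lemma}\label{lem:move}
Suppose that $z\ne0$ is not a source. If $\eps<\mu(z)g(z)/2$, then $\Real\{\hD(z)/D(z)\}>0$. If $g(z)<1$, there is a simple rotation with $\eps=g(z)$ and $\hD(z)=0$.
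\end{lemma}
\begin{proof}
Choose unit vectors $\bv{u}$ and $\bv{v}$ along $\ba(z^\#)$ and $\ba(z)$, with phases such that $\bv{u}^H\bP^\perp\bv{v}=\mu g^2$. Then $\|\bP^\perp(\bv{u}\pm\bv{v})\|=g\sqrt{2(1\pm\mu)}$. We have $\sqrt{1+\mu}-\sqrt{1-\mu}\ge\mu$ and $\|\bv{u}+\bv{v}\|+\|\bv{u}-\bv{v}\|\le2\sqrt2$. It follows that
\[
\|\hP^\perp(\bv{u}+\bv{v})\|-\|\hP^\perp(\bv{u}-\bv{v})\|\ge\sqrt2\,(\mu g-2\eps)>0 .
\]
Thus $\Real\{\bv{u}^H\hP^\perp\bv{v}\}>0$, which is the first assertion. For the second, replace the direction $\bP\ba(z)$ of the signal subspace by $\ba(z)$, and keep the part of that subspace orthogonal to $\bP\ba(z)$.
\end{proof}

\begin{lemma}\label{lem:g}
Let $M\ge K+1$ and $0<r=|z|\le1$. There is a nonzero $f\in\cN$ such that
\begin{equation}\label{eq:test}
|f(z)|\ge\sqrt M\,r^{(M-1)/2}\|f\|\prod_{k=1}^K\frac{M\delta_k(z)}{B_{M,K}+\sqrt3\,M\delta_k(z)} .
\end{equation}
Moreover, $B_{M,K}\le6K$, and $B_{M,K}/K\to4/e$ if $K\to\infty$ and $M/K\to\infty$.
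\end{lemma}
\begin{proof}
Rotate so that $z=r$. We use the weights from the Rodrigues formula for the discrete Chebyshev polynomials,
\[
q_i=\binom{i+K}{K}\binom{M-1-i}{K}\Big/\binom{M+K}{2K+1},\qquad 0\le i<M-K,
\]
and put $q(\xi)=\sum_iq_i\xi^i$. The number $q_i$ is the probability that a uniformly chosen $(2K+1)$-subset of $\{-K,\dots,M-1\}$ has median $i$. This distribution has mean $(M-K-1)/2$, and $q_i\le(2K+1)/(M+K)$. By Jensen's inequality and $\|q\|^2\le\max_iq_i$,
\[
q(r)\ge r^{(M-K-1)/2},\qquad M\|q\|^2\le2K+1\le3^K .
\]

The formula for $q_i$ is a polynomial in $i$ of degree $2K$. It vanishes at the $K$ integers on either side of the stated range. Thus, on that range, the central difference of order $2K$ of the sequence extended by zeros equals the constant $(-1)^K\binom{2K}{K}/\binom{M+K}{2K+1}$. Summation by parts gives
\[
M\|(\xi-1)^Kq\|^2=M\binom{2K}{K}\Big/\binom{M+K}{2K+1}=(B_{M,K}/M)^{2K}.
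\]

Consider the $L^{2K}$ norm for the measure $M|q(e^{j\omega})|^2d\omega/(2\pi)$. By the triangle inequality and \eqref{eq:dist}, the norm of $\xi-z_k=(\xi-1)+(1-z_k)$ is at most $B_{M,K}/M+\sqrt3\,\delta_k(r)$. For $f=pq$, H\"older's inequality gives the first of the bounds
\[
\sqrt M\,\|f\|\le\prod_{k=1}^K\big(B_{M,K}/M+\sqrt3\,\delta_k(r)\big),\qquad
|f(r)|\ge r^{(M-1)/2}\prod_{k=1}^K\delta_k(r).
\]
The second follows from $|r-z_k|=\sqrt r\,\delta_k(r)$. Together they prove \eqref{eq:test}.

The product in \eqref{eq:B} is smallest at $M=K+1$, where it equals $(2K+1)!/(K+1)^{2K+1}$. Hence $B_{M,K}\le2(K+1)^{1+1/(2K)}\le6K$. The limit follows from Stirling's formula.
\end{proof}

For $f\in\cN$, we have $|f(z)|\le g(z)\|\ba(z^\#)\|\,\|f\|$. With $r=|z|=e^{-t}\le1$, we also have $\|\ba(z^\#)\|^2=r^{M-1}\sinh(Mt)/\sinh t$. Therefore, for any $x>0$,
\begin{equation}\label{eq:gtest}
g(z)\ge\sqrt{\frac{x}{\sinh x}}\;\frac{|f(z)|}{\sqrt M\,r^{(M-1)/2}\|f\|}\qquad\text{if } Mt\le x .
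\end{equation}

We now prove Theorem~\ref{thm:lower}. Let $\Omega=\{z:M\tau(z)\le x\le M\delta(z)\}$. Lemmas~\ref{lem:angle} and~\ref{lem:move} give $\Real\{\hD/D\}>0$ on $\Omega$, so no convex combination of $D$ and $\hD$ vanishes there. By \eqref{eq:dist}, $\Omega$ contains the boundary of $U_x$. The argument principle shows that $D$ and $\hD$ have equally many zeros in each component of $U_x$. Each component is symmetric under reflection and, by Theorem~\ref{thm:roots}, contains no true noise root. This proves the count. A root outside $U_x$ is not in $\Omega$, so it has $M\tau>x$. The $K$ roots in $U_x$ have $M\tau<x$, and hence there is no root-swap.

Inequality \eqref{eq:general} follows from \eqref{eq:test} and \eqref{eq:gtest}. At $x=1$ it gives $\eps_1>(8K)^{-K}/3$, and \eqref{eq:epsrho} completes part (a).

For part (b), we multiply polynomials that vanish on separate groups of sources, a device also used in \cite{LL}. We need the following form of the large sieve inequality \cite{AB}, quoted in \cite[Proposition~2.1]{FLL}. If nodes on the circle have angular separation at least $\Delta$ and $L>2\pi/\Delta$, their Vandermonde matrix with $L$ rows has squared smallest singular value at least $L-2\pi/\Delta$.

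Take $z\in\Omega$. After a reflection and a rotation, $z=r\in(0,1]$. Put
\[
\Delta=\frac{2\pi\beta\ell}{M},\qquad L=\Big\lceil\frac{(\beta+1)M}{2\beta\ell}\Big\rceil,\qquad
M'=M-\ell(L-1),\qquad \alpha=\frac{\beta-1}{2\beta}.
\]
Then $\Delta\le\pi/2$, $M'>\alpha M\ge2\ell$, and $L-2\pi/\Delta\ge L(\beta-1)/(\beta+1)$.

Order the sources with angles in $[\Delta,2\pi-\Delta]$, and divide them into $\ell$ classes by their index modulo $\ell$. Each class, together with the point $1$, is $\Delta$-separated. Minimum-norm interpolation gives a polynomial $\psi_i$ of degree less than $L$ that vanishes on the $i$-th class and satisfies
\[
|\psi_i(1)|=1,\qquad \max_{|\xi|=1}|\psi_i(\xi)|^2\le L\|\psi_i\|^2\le\frac{\beta+1}{\beta-1}.
\]
Replace each factor $\xi-w$ of $\psi_i$ with $|w|<1$ by $1-\bar w\xi$. This preserves the stated properties and leaves no zero inside the circle. For $|w|\ge1$,
\[
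|r-w|^2-r|1-w|^2=(1-r)(|w|^2-r)\ge0 .
\]
Consequently $|\psi_i(r)|\ge r^{(L-1)/2}$.

At most $2\ell$ sources remain, and at most $\ell$ of them have $|\omega_k|<\Delta/2$. Add copies of $-1$ to obtain exactly $2\ell$ points. All of these have $\delta_k(r)\ge x/M$, and at least $\ell$ have $\delta_k(r)\ge2\sin(\Delta/4)\ge\ell/M$. Apply Lemma~\ref{lem:g} to these points, with $M'$ in place of $M$, and call the resulting polynomial $\psi_0$. Since $B_{M',2\ell}\le12\ell$, the product in \eqref{eq:test} is at least $(\alpha x/(14\ell))^\ell(\alpha/14)^\ell$.

The polynomial $\psi_0\psi_1\cdots\psi_\ell$ has degree less than $M$ and belongs to $\cN$. By \eqref{eq:gtest},
\[
g(z)\ge\sqrt{\frac{\alpha}{\sinh1}}\left(\sqrt{\frac{\beta-1}{\beta+1}}\;\frac{\alpha^2x}{196\,\ell}\right)^{\ell}.
\]
This proves part (b).

\section{The Matching Example}\label{app:example}
By \eqref{eq:epsrho}, \eqref{eq:general} and Lemma~\ref{lem:g}, we have $\liminf K\rho_*^{1/(2K)}\ge ex/4$ for every $x<\pi$. To prove Theorem~\ref{thm:sharp}, it therefore suffices to construct the example for fixed $y\in(\pi,4)$ and $T$. All limits below are taken along an arbitrary sequence with $K\to\infty$ and $M/K\to\infty$.

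\emph{Step 1: a limiting function.} Let $s_i=(2i+1)\pi$ for $i\in\mathbb{Z}$, and let $\cG=\{\pm3\pi,\pm5\pi,\dots,\pm(2J+1)\pi\}$. The identity $\sum_i(s-s_i)^{-2}=1/(4\cos^2(s/2))$ gives
\[
F(s)\triangleq1-\sum_{s_i\in\cG}\frac{4\cos^2(s/2)}{(s-s_i)^2}=4\cos^2(s/2)H(s),\qquad
H(s)\triangleq\sum_{s_i\notin\cG}\frac1{(s-s_i)^2}.
\]
For real $v$,
\[
H(jv)=\frac{2(\pi^2-v^2)}{(\pi^2+v^2)^2}+\sum_{i>J}\frac{2(s_i^2-v^2)}{(s_i^2+v^2)^2}.
\]
This is positive at $v=\pi$. Fix $J$ so large that it is negative at $v=y$. Then $F(jy_0)=0$ for some $y_0\in(\pi,y)$.

Suppose that $s$ is within distance $4$ of $\cG$. Since $4\sqrt2<2\pi$, we have $|\Imag s|<|\Real s-s_i|$ for every $s_i\notin\cG$. Hence $\Real H(s)>0$. The only zeros of $F$ in this closed region are thus the double zeros at the points of $\cG$.

\emph{Step 2: the sources.} Put $2J$ sources at $e^{js_i/M}$, $s_i\in\cG$. Put the other $\ell=K-2J$ sources at one point $z_c=e^{j\varphi}$; they will be separated in Step~4. Let $\bP_g$ and $\bP_c$ be the signal projections of the two groups. The range of $\bP_c$ consists of the vectors $(R(i)z_c^{-i})_{i=0}^{M-1}$, where $R$ is a polynomial of degree less than $\ell$.

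Let $\bv{b}(s)=\ba(e^{js/M})/\sqrt M$. On the disk $|s|\le(2J+3)\pi$, its entries are $O(M^{-1/2})$, and it is Lipschitz uniformly in $M$. The average of $\bP_c$ over $\varphi\in[0,2\pi]$ is a diagonal matrix of trace $\ell$. We can therefore choose $\varphi\in[\pi/2,3\pi/2]$ so that the integral of $\|\bP_c\bv{b}(s)\|^2$ over the disk is $O(\ell/M)$. By the Lipschitz bound, $\|\bP_c\bv{b}(s)\|\to0$ uniformly on the disk.

The vectors $\bv{b}(s_i)$, $s_i\in\cG$, form an orthonormal basis of the range of $\bP_g$. Hence $\|\bP_c\bP_g\|\to0$, and so $\|\bP-\bP_c-\bP_g\|\to0$. For any estimates with $\eps\to0$, it follows that
\[
\frac{\hD(e^{js/M})}{M}=\bv{b}^H(\bar s)\hP^\perp\bv{b}(s)
=1-\sum_{s_i\in\cG}\frac{\cos^2(s/2)}{M^2\sin^2((s-s_i)/(2M))}+o(1)\to F(s)
\]
uniformly on the disk. Also, $M\delta(e^{js/M})$ converges uniformly to the distance from $s$ to $\cG$.

Hurwitz's theorem now gives two facts. First, the part of $U_4$ around the grid sources contains exactly $2J$ roots, all with $M\tau\to0$, and has none on its boundary. Second, there is a root $z'$ outside the closure of $U_4$ with $M\tau(z')\to y_0$. The choice $\hP=\bP$ is allowed here, which proves the remark after Theorem~\ref{thm:roots}.

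\emph{Step 3: the roots of the cluster.} Interpolate $v\mapsto e^{-jsv}$ at the $\ell$ Chebyshev nodes of $[0,1]$. The error is at most $2e^{|s|}(|s|/4)^\ell/\ell!$. The description of the range of $\bP_c$ then gives
\begin{equation}\label{eq:gupper}
g(z_ce^{js/M})\le2e^{2|s|}\frac{(|s|/4)^\ell}{\ell!}.
\end{equation}
Fix $y_1\in(y_0,y)$ and put $w=z_ce^{-y_1/M}$. Let $\hP$ be the simple rotation of Lemma~\ref{lem:move} that makes $w$ a root. Since $J$ is fixed,
\begin{equation}\label{eq:epsupper}
\sqrt{K\rho}=\eps=g(w)\le\Big(\frac{ey_1+o(1)}{4K}\Big)^K .
\end{equation}

For fixed $x\ge4$, let $V_x=\{z:M|z-z_c|/\sqrt{|z|}<x\}$. We claim that $\mu(z)\to1$ uniformly on the closure of $V_x$ with $z_c$ removed. Only points with $|z|<1$ and $\mu(z)<1$ need consideration. The polynomial $h$ in the proof of Lemma~\ref{lem:angle} belongs to $\cN$, so $|h(\xi)|^2\le Mg(\xi)^2\|h\|^2$ on the circle. By \eqref{eq:gupper}, for every fixed $x'>2x$, the arc within angle $x'/M$ of $z_c$ carries a fraction $o(1)$ of $\|h\|^2$. The angle in \eqref{eq:chi} is measured from $\arg z$, which is within $2x/M$ of $\varphi$. Hence
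\[
1-\chi\ge(1-o(1))\big(1-\cos((x'-2x)/M)\big).
\]
As $x'$ is arbitrary, $M^2(1-\chi)\to\infty$ uniformly. On the other hand, $\cosh t-1=\tau^2/2\le x^2/(2M^2)$. The claim follows from \eqref{eq:muchi}.

In particular, the only roots of $D$ in $V_x$ are the $\ell$ roots at $z_c$. On the boundary of $V_x$, \eqref{eq:test} and \eqref{eq:gtest} give
\[
g(z)\ge\Big(\frac{ex+o(1)}{4K}\Big)^K .
\]
Since $x>y_1$, we have $\eps<\mu g/2$ on that boundary for large $K$. By Lemma~\ref{lem:move} and the argument principle, $\hD$ has exactly $\ell$ roots in $V_x$ and none on its boundary. We use this with $x=4$ and $x=T+5$. Both sets contain the same $\ell$ roots, and $w$ is one of them.

\emph{Step 4: the swap.} For fixed $M$ and $K$, both $\bP$ and the rotation $\hP$ determined by $w$ depend continuously on the sources. Move the $\ell$ coincident sources slightly apart, by less than $1/M$. If the displacement is small enough, the root counts, the strict comparisons between root magnitudes, and the bound $\rho<(ey/(4K))^{2K}$ are all preserved.

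The set $U_4$ contains exactly $\ell+2J=K$ roots, so these are the estimated signal roots. They include $w$ but not $z'$, and $|z'|>|w|$. This is a root-swap. The counts used only the upper bound on $\eps$, so no root crosses the boundary of $U_4$ during the rotation. Labeling the roots by continuity therefore gives the same result.

Root-MUSIC cannot select all $\ell$ roots in $V_4$. If it selected $w$, it would also select $z'$ and the $2J$ grid roots, which leaves only $\ell-1$ places. Every selected root has $M\tau<4$. By \eqref{eq:dist}, a selected root with an angle within $(T+1)/M$ of $\varphi$ lies in $V_{T+5}$, and hence in $V_4$. There are at most $\ell-1$ such estimates for the $\ell$ clustered sources. This completes the proof.

\section{Probability Bounds}\label{app:prob}
Write $\sigma_i(\cdot)$ for the $i$-th largest singular value. We use a standard perturbation bound of Wedin's type \cite{Wedin}. If $\bv{X}_0$ has rank $K$ and $\bP_0$ projects onto its range, then
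\begin{equation}\label{eq:wedin}
\|\hP-\bP_0\|\le\frac{2\|\bv{X}-\bv{X}_0\|}{\sigma_K(\bv{X}_0)} .
\end{equation}
Indeed, $\|\hP^\perp\bv{X}\|\le\|\bv{X}-\bv{X}_0\|$ because $\hP\bv{X}$ is a best rank-$K$ approximation of $\bv{X}$. Hence $\|\hP^\perp\bv{X}_0\|\le2\|\bv{X}-\bv{X}_0\|$, which gives \eqref{eq:wedin}.

For part (a) of Theorem~\ref{thm:prob}, let $\bv{G}=\bv{S}^{-1/2}\bv{Y}$. The reciprocal of each diagonal entry of $(\bv{G}\bv{G}^H)^{-1}$ is the squared distance from one row of $\bv{G}$ to the span of the others. It has the gamma distribution with shape $\nu$ and unit scale. Since $\sigma_K^{-2}(\bv{G})\le\Tr\{(\bv{G}\bv{G}^H)^{-1}\}$,
\[
\Pr\{\sigma_K^2(\bv{G})\le v\}\le K(Kv)^\nu/\nu! .
\]
Apply \eqref{eq:wedin} with $\bv{X}_0=\bv{A}\bv{Y}$, condition on $\bv{W}$, and use $E\|\bv{W}\|^{2\nu}<\infty$. This gives $\Pr\{\eps\ge\eps_x\}=O(\sn^{2\nu})$ for each fixed $x$. Theorem~\ref{thm:lower} with a sufficiently small $x$ proves part (a).

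The lower bounds follow from the next lemma.

\begin{lemma}\label{lem:reach}
For every simple rotation $\bP'$ of $\bP$ and every neighborhood of $\bP'$, there is $c>0$ such that $\hP$ lies in that neighborhood with probability at least $c\sn^{2\nu}$ for all $\sn\le1$.
\end{lemma}
\begin{proof}
Choose orthonormal bases $[\bv{U},\bv{e}]$ and $[\bv{U},\bv{u}]$ of the ranges of $\bP$ and $\bP'$. Write $\bv{A}\bv{Y}=\bv{U}\bv{Z}+\bv{e}\bv{y}^H$, where $\bv{Z}$ is $(K-1)\times N$. The pair $(\bv{Z},\bv{y})$ has a positive continuous density that does not depend on $\sn$.

Restrict to the event that the singular values of $\bv{Z}$ lie in $[1,2]$, which is no restriction if $K=1$. Then $\ker\bv{Z}$ has dimension $\nu$. Choose a unit vector $\bv{v}$ in it as a measurable function of $\bv{Z}$. Write $\bv{y}=\bv{Z}^H\bv{d}+\bv{y}_0$ with $\bv{y}_0\in\ker\bv{Z}$. For fixed $0<\zeta<1/2$, require also that
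\[
\|\bv{d}\|\le\zeta,\qquad\|\bv{y}_0\|\le\zeta\sn,\qquad\|\bv{W}-\bv{u}\bv{v}^H\|\le\zeta .
\]
Only the middle condition depends on $\sn$, and it describes a ball of real dimension $2\nu$. The whole event therefore has probability at least $c\sn^{2\nu}$. On it, the matrix
\[
\bv{X}_0=[\bv{U}+\bv{e}\bv{d}^H,\ \bv{u}]\begin{bmatrix}\bv{Z}\\ \sn\bv{v}^H\end{bmatrix}
\]
satisfies $\sigma_K(\bv{X}_0)\ge(1-\zeta)\sn$ and $\|\bv{X}-\bv{X}_0\|\le2\zeta\sn$. The projection onto its range is within $O(\zeta)$ of $\bP'$. By \eqref{eq:wedin}, so is $\hP$. It remains to take $\zeta$ small.
\end{proof}

For part (b), fix $z_2,\dots,z_K$. Let $\bP_1$ be their signal projection and let $p_1(\xi)=\prod_{k=2}^K(\xi-z_k)$. Consider $\bP'=\bP_1+\bv{u}\bv{u}^H$, where $\bv{u}$ is the normalized coefficient vector of either $p_1$ or $(1+\xi^{M-K})p_1$. The upper right entry of $\bv{u}\bv{u}^H$ is zero for the first choice and nonzero for the second. For one of the choices, the upper right entry of $\bv{I}-\bP'$ is therefore nonzero, and the polynomial of $\bP'$ has no root at the origin.

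This $\bP'$ is a simple rotation of $\bP$ for every $z_1$. Suppose that $\omega_1$ is not the angle of one of its $M-1$ roots. By continuity, there is $\eta>0$ such that no projection near $\bP'$ has a root with an angle within $\eta$ of $\omega_1$. Lemma~\ref{lem:reach} proves part (b).

The root-swap in Appendix~\ref{app:example} is produced by a simple rotation and is described by strict inequalities. It persists in a neighborhood of that rotation, so Lemma~\ref{lem:reach} and part (a) prove part (c).

For part (d), we use the Hadamard product form of spatial smoothing (see, e.g., \cite{YST}). Place side by side the data of the $K$ subarrays of $M-K+1\ge K+2$ consecutive elements. The noise part has norm at most $\sqrt K\sn\|\bv{W}\|$. The source matrix is $\bv{C}=[\bv{Y},\bv{\Phi}\bv{Y},\dots,\bv{\Phi}^{K-1}\bv{Y}]$ with $\bv{\Phi}=\mathrm{diag}(z_k^{-1})$. Let $\bv{V}$ be the invertible $K\times K$ matrix with entries $z_k^{-i}$, $0\le i<K$, in row $k$. By the Schur product theorem,
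\[
\bv{C}\bv{C}^H=(\bv{Y}\bv{Y}^H)\circ(\bv{V}\bv{V}^H)\succeq\sigma_K^2(\bv{V})\,\mathrm{diag}(\bv{Y}\bv{Y}^H).
\]
Each diagonal entry of $\bv{Y}\bv{Y}^H$ has a gamma distribution with shape $N$, so $\Pr\{\sigma_K^2(\bv{C})\le v\}=O(v^N)$. The argument for part (a) now applies with $N$ in place of $\nu$.

\end{document}
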